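# How Control Barrier–Value Functions and Their Safety Filters Can Depend on the Discount Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Control Barrier-Value Function (CBVF) of Choi, Lee, Sreenath, Tomlin and Herbert adds a rate $\gamma$ to the Hamilton-Jacobi safety value function. Raising $\gamma$ is expected to make the associated safety filter, the CBVF-QP, less conservative. This paper shows how little can be guaranteed about this parameter. Call $\gamma\in[0,1]$ *transparent* on an open set of states and times if the filter accepts every input there. We prove that the possible sets of transparent rates are exactly the closed subsets of $[0,1]$. All of them occur for one disturbance-free polynomial system, as one real parameter of its polynomial safety target varies.

This follows from a realization theorem. Where a CBVF is positive and below the target, the slope of its logarithm in $\gamma$ lies between a positive constant and the horizon. Conversely, take any positive Lipschitz function of state coordinates and $\gamma$ that obeys these bounds with a margin and is computable in linear space and subexponential time. Up to an explicit clock factor, it is the finite-horizon CBVF of a disturbance-free polynomial system on an open set, for all $\gamma\in[0,1]$ at once. The systems are high-dimensional and specially constructed.

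## I. Introduction

### A. Motivation & Related Work

Hamilton-Jacobi (HJ) reachability computes maximal safe sets [2], and Control Barrier Functions turn a safe set into an online filter [3]. Choi et al. [1] connected the two by weighting the safety margin at time $s$ with $e^{\gamma(s-t)}$. The resulting CBVF $B_\gamma$ is Lipschitz and has the same safe set for every $\gamma\ge0$. It equals the HJ value function when $\gamma=0$. Later work uses CBVFs to refine candidate barriers [4], extends them to nonlinear rates [5], learns them [6], and studies other forms of discounting [7].

Since the safe set does not change, the benefit of the CBVF comes from the effect of $\gamma$ on the filter. In the experiments of [1], larger rates give less conservative behavior. One would like a theorem to this effect. Failing that, one might hope that polynomial data allow only finitely many changes of behavior as $\gamma$ is tuned.

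Neighboring problems support this hope. The value of a finite Markov decision process is piecewise rational in the discount factor [9]. If a smooth, disturbance-free system is scored only at the final time, its value is analytic in $\gamma$ and semiconvex in the state [10]. Constructions of maximal safe sets from differential games work with piecewise smooth boundaries [8].

It is also known that polynomial systems can be complicated. Optimal controls can be chaotic on bounded time intervals [11], and polynomial differential equations can compute in the limit of large time [12]. These are the closest precedents that we know. Neither prescribes a finite-horizon value function or concerns its dependence on a rate.

Our construction borrows the real-valued stacks of [13], [14], the alternating registers of [15], the accumulation of steps in finite time of [16], and the idea of exact penalization [17]. Two difficulties remain. The data do not contain $\gamma$, so the controller must be induced to reveal it. Also, a controller that violates the simulation by $\epsilon$ must gain only $O(\epsilon)$, although there is a single polynomial constraint and no adversary to check it.

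### B. Paper Organization and Contributions

Sec. II recalls the CBVF and its filter. Sec. III gives necessary conditions on the map $\gamma\mapsto B_\gamma$. It then shows that they are sufficient for polynomial systems, apart from a gap in the allowed computing time (Theorem 1).

Sec. IV characterizes the sets of transparent rates, with no computability assumption (Theorem 2). Sec. V gives two examples. In the second, the HJ value function is constant on an open box, while every $B_\gamma$ with $0<\gamma\le1$ has neither a subgradient nor a supergradient on a set of full Hausdorff dimension.

## II. Background

### A. Problem Formulation

As in [1], let $\dot{\mathrm x}=f(\mathrm x,u,d)$ on $[t,0]$ with $\mathrm x(t)=x\in\mathbb R^n$. The inputs take values in compact convex sets $U$ and $D$. The dynamics $f$ and the safety target $l$ are bounded and Lipschitz in the state. The CBVF is

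$$B_\gamma(x,t)=\inf_{\xi_d}\sup_{u(\cdot)}J_\gamma,\qquad J_\gamma=\min_{s\in[t,0]}e^{\gamma(s-t)}l(\mathrm x(s)),\tag{1}$$

where $\xi_d$ ranges over nonanticipative disturbance strategies. It is locally Lipschitz in $(x,t)$ [1, Th. 3]. We take $\gamma\in[0,1]$. Other bounded ranges are obtained by rescaling time.

A *polynomial problem* has no disturbance, a box $U$, dynamics $f=f_0(x)+f_1(x)u$, and polynomial $f_0,f_1,l$. All trajectories that we consider stay in a fixed ball. The data are cut off outside a larger ball to make them bounded, which changes none of the values in question.

### B. The CBVF-QP

Where $B_\gamma$ is differentiable, the CBVF-QP of [1] projects a reference input onto

$$K_\gamma(x,t)=\Big\{u\in U:\ D_tB_\gamma+\min_{d\in D}D_xB_\gamma\cdot f(x,u,d)+\gamma B_\gamma\ge0\Big\}.\tag{2}$$

If $B_\gamma=l>0$ on an open set, the same holds for all larger rates, and $K_\gamma$ grows with $\gamma$ there. This is the mechanism described in [1, Sec. IV-A]. Our constructions lie in the region $0<B_\gamma<l$.

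### C. Computable Functions

**Definition 1.** A function $g$ on a unit cube is *computable in linear space and time* $\mathsf T(k)$ if there is a nondeterministic Turing machine with the following behavior. Its input is $k$ and a point $\zeta$ of the cube with coordinates in $2^{-k}\mathbb Z$. Every branch uses $O(k)$ cells and at most $\mathsf T(k)$ steps, and outputs a dyadic number. The largest output is within $2^{-k}$ of $g(\zeta)$. We call $g$ *efficiently computable* if $\mathsf T(k)=2^{o(k)}$ suffices.

A deterministic algorithm that uses polynomial time and linear space is a special case.

## III. Dependence of the CBVF on the Rate

We begin with two restrictions on CBVFs.

**Proposition 1.** Suppose $B_0(x,t)>0$ and $B_1(x,t)<l(x)$. Then there is $\eta>0$ such that, for $0\le\gamma<\gamma'\le1$,

$$\eta\le\frac{\log B_{\gamma'}(x,t)-\log B_\gamma(x,t)}{\gamma'-\gamma}\le|t|.$$

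*Proof.* Choose $M$ with $B_1(x,t)<M<l(x)$. Choose $\eta>0$ so that $l\ge M$ along every trajectory during $[t,t+\eta]$. On each trajectory, the positive parts of the costs satisfy

$$J_\gamma^+\le J_{\gamma'}^+\le e^{(\gamma'-\gamma)|t|}J_\gamma^+,\qquad J_{\gamma'}^+\ge\min\{M,e^{(\gamma'-\gamma)\eta}J_\gamma^+\}.$$

Continuous nondecreasing maps commute with the infimum and supremum in (1), so the values satisfy the same inequalities. Since $B_{\gamma'}\le B_1<M$, the claim follows. ∎

**Proposition 2.** For a polynomial problem with rational data, the map $(x,t,\gamma)\mapsto B_\gamma(x,t)$ on a compact rational box is computable in linear space and time $2^{O(k)}$.

*Proof.* Let $h$ be a small multiple of $2^{-k}$. Average a control over intervals of length $h$, and round the averages to a grid of mesh $h$ in $U$. Its integral changes uniformly by $O(h)$. By integration by parts and Grönwall's inequality, so does the trajectory. Euler's method with rounding error $h^2$ per step adds $O(h)$. The machine guesses the control values one at a time. It stores only the current state, the weight, a counter and the running minimum. ∎

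The main result is a converse.

**Theorem 1 (Realization).** Let $T>0$ be rational. Let $g(y,z,\gamma)$ be positive, Lipschitz and efficiently computable on $[0,1]^r\times[0,1]\times[0,1]$. Suppose that $g$ is nondecreasing in $z$ and that, for some $\eta>0$,

$$\eta\le\partial_\gamma\log g\le T-\eta\quad\text{almost everywhere}.\tag{3}$$

Then there is a polynomial problem with rational data, independent of $\gamma$, with these properties.

1. Its state is $x=(y,z,\theta,\chi)$, with $\dot y=0$, $\dot z=u_0\in[-1,0]$ and $\dot\theta=1$. The dynamics of the auxiliary vector $\chi$ do not involve $y$.
2. There is an open box $O$ of triples $(\theta,\chi,t)$, containing points with $\theta=0$ and $t=-T$, such that

$$B_\gamma(x,t)=e^{-\gamma\theta}g(y,z,\gamma)<l(x)\tag{4}$$

for all $(y,z)\in[0,1]^{r+1}$, all $(\theta,\chi,t)\in O$ and all $\gamma\in[0,1]$.

*Proof.* See Appendix.

**Remark 1.** Condition (3) is necessary for (4). This follows from Proposition 1 at a time $t>-T$ in $O$, with $\eta$ uniform by compactness. Lipschitz continuity and linear space are also necessary. The remaining gap is between time $2^{o(k)}$ and time $2^{O(k)}$. The coordinate $z$ only lets an input act on the value, and $g$ need not depend on it.

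**Remark 2.** The proof rests on an identity. If $\theta_-\le\eta/2$ and $\theta_+\ge T-\eta/2$, then (3) gives

$$g(y,z,\gamma)=\max_{a\in[0,1]}\ \min_{\theta\in\{\theta_-,\theta_+\}}e^{(\gamma-a)\theta}g(y,z,a).$$

The controller announces a rate $a$ and receives the margin $e^{-a\theta}g(y,z,a)$. Too low an announcement loses at the early time, and too high an announcement loses at the late time. Since $g$ cannot be written into a polynomial target, the controller must also announce the value of $g$ and carry out a computation that verifies it.

## IV. Dependence of the Safety Filter on the Rate

**Definition 2.** Let $\mathcal O$ be a nonempty open set of pairs $(x,t)$. A rate $\gamma\in[0,1]$ is *transparent on* $\mathcal O$ if $K_\gamma=U$ at every point of $\mathcal O$ where $B_\gamma$ is differentiable.

If larger rates were always more permissive, the transparent rates would form a final segment of $[0,1]$.

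**Theorem 2.**

(a) For every problem as in Sec. II-A and every $\mathcal O$, the set of transparent rates is closed.

(b) There are one disturbance-free polynomial control system, one open box $\mathcal O$, and a family of targets $l_y(x)$, polynomial in $(y,x)$, with the following property. For every closed $F\subseteq[0,1]$, there is $y\in[0,1]$ for which every $B_\gamma$, $\gamma\in[0,1]$, is positive and analytic on $\mathcal O$, and throughout $\mathcal O$

$$K_\gamma=\begin{cases}U,&\gamma\in F,\\ \{u\in U:u_0=0\},&\gamma\notin F.\end{cases}$$

Here $u_0\in[-1,0]$ is one component of the input.

Thus a reference with $u_0=-1$ passes unchanged when $\gamma\in F$. At every other rate, that component is moved to the opposite end of its range.

*Proof.* (a) If $\gamma$ is transparent, then for each fixed $(u,d)$,

$$D_tB_\gamma+D_xB_\gamma\cdot f(x,u,d)+\gamma B_\gamma\ge0\tag{5}$$

almost everywhere in $\mathcal O$. Let transparent rates converge to $\gamma_*$. By (1), their CBVFs converge locally uniformly to $B_{\gamma_*}$. Since (5) is linear and $f$ is Lipschitz, it passes to the limit in distributions. So it holds almost everywhere for $\gamma_*$.

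At a point of differentiability of a Lipschitz function, the averages of the gradient over shrinking balls converge to the gradient at that point, by the divergence theorem. Hence (5) holds for $\gamma_*$ at every such point.

(b) List the intervals $((j-1)2^{-m},(j+1)2^{-m})$, for $m\ge0$ and $0\le j\le2^m$, in lexicographic order of $(m,j)$ as $I_1,I_2,\dots$. Let $\Pi$ be the continuous 1-periodic function that equals 0 on $[0,\frac18]$, equals 1 on $[\frac14,\frac12]$, and is affine on the two remaining pieces. Put

$$h(y,\gamma)=\sum_{i\ge1}8^{-i}\,\Pi(4^{i-1}y)\operatorname{dist}(\gamma,\mathbb R\setminus I_i),\qquad g=1+\gamma+z\,h(y,\gamma).$$

The function $h$ is Lipschitz, with $0\le h\le\frac17$ and $|\partial_\gamma h|\le\frac17$. It is efficiently computable, because $O(k)$ terms with $O(k)$ bits each suffice and can be added one at a time. Since $\partial_\gamma\log g\in[\frac25,\frac87]$, Theorem 1 applies with $r=1$ and $T=2$.

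Regard the constant coordinate $y$ as a parameter of the target, and let $\mathcal O=(0,1)\times O$. Given $F$, let $y=\sum_iy_i4^{-i}$, where $y_i=1$ if $I_i\cap F=\emptyset$ and $y_i=0$ otherwise. Then $\Pi(4^{i-1}y)=y_i$, so $h(y,\gamma)=0$ exactly when $\gamma\in F$. By (4), the inequality in (2) is

$$-\gamma B_\gamma+e^{-\gamma\theta}h(y,\gamma)\,u_0+\gamma B_\gamma\ge0.$$

This gives the stated feasible sets. ∎

## V. Examples

### A. Double Integrator

Monotonicity in $\gamma$ already fails with two states. Let $\dot z=v$, $\dot v=u\in[-1,1]$ and $l=1+|z|$, with $(z,v,t)$ near $(-1,3,-1)$. Every trajectory crosses $z=0$. For $\gamma\le1$, the weighted margin decreases before the crossing and increases after it. Hence $B_\gamma=e^{\gamma s^*}$, where $s^*=v-\sqrt{v^2+2z}$ is the longest possible time until the crossing.

The constraint in (2) becomes $\gamma B_\gamma(\partial_vs^*)(1+u)\ge0$, and $\partial_vs^*<0$. The HJ filter therefore accepts every input, whereas every $\gamma\in(0,1]$ forces full braking.

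### B. Nonsmoothness Created by the Rate

Where the gradient is missing, [1, Remark 4] uses a subgradient or a supergradient, on the premise that one of them exists. That premise can fail on a large set, even where the HJ value function is smooth.

**Proposition 3.** There are a polynomial problem with rational data and an open box in $\mathbb R^n$ on which $B_0(\cdot,-4)\equiv1$, while the following holds for every $\gamma\in(0,1]$. The points of the box at which $B_\gamma(\cdot,-4)$ has empty viscosity subdifferential and empty viscosity superdifferential form a residual set of Hausdorff dimension $n$.

*Proof.* Cut the binary digits of $y\in[0,1]$ into consecutive blocks, with block $i\ge1$ of length $i+1$. Let $q_i(y)$ be $-1$ raised to the number of all-zero blocks among the first $i$. By Borel–Cantelli, $q=\lim q_i$ exists almost everywhere. Put $g_0(y)=\int_0^yq$.

For a $k$-bit argument, $g_0$ is a sum of integrals over at most $k$ dyadic intervals. The mean of $q$ on each interval is the product, over blocks, of $1-2\Pr(\text{block is zero}\mid\text{interval})$. Keeping $O(k)$ factors and $O(k)$ bits shows that $g_0$ is efficiently computable. Apply Theorem 1 to $g=1+\gamma(2+g_0(y))$, with $T=4$ and $\eta=\frac12$.

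Let $I$ be the dyadic interval determined by the first $i$ blocks of $y$. On $I$, we have $q=q_i(y)$ outside a fraction at most $2^{-i-1}$. If block $i+1$ begins with 01, then $y\pm|I|/4\in I$. Both corresponding difference quotients of $g_0$ are then within $2^{2-i}$ of $q_i(y)$.

Let $Z$ be the set of $y$ for which this happens infinitely often with $q_i=1$ and infinitely often with $q_i=-1$. A subgradient or supergradient of $g_0$ at such a point would have to equal both $1$ and $-1$. The set $Z$ is residual, since any finite digit string can be extended to produce either event.

To bound its dimension, for each $m\ge1$ make block $2^m$ all zeros or all ones so that $q_{2^m}=(-1)^m$, and begin the next block with 01. Choose all other digits by fair coin flips. The prescribed positions have density zero. This gives a probability measure on $Z$ under which dyadic intervals of length $2^{-k}$ have mass at most $2^{-k+o(k)}$. By the mass distribution principle, $Z$ has dimension 1. Formula (4), restricted to lines in the $y$ direction, completes the proof. ∎

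## VI. Conclusion

For polynomial systems, the slope bounds of Proposition 1 are the only restriction on efficiently computable Lipschitz dependence on $\gamma\in[0,1]$ in the region $0<B_\gamma<l$. Closedness is the only restriction on the set of transparent rates. Any tuning rule that relies on monotonicity, or on finitely many changes of the filter, therefore needs structural assumptions beyond polynomial data.

We make no claim about generic systems. The smallest dimension in which these phenomena occur and the time gap in Remark 1 remain open.

## Appendix

We prove Theorem 1. Constants $C$, including those in $O(\cdot)$, may change from line to line. They never depend on the initial point, $\gamma$, the control, $\epsilon$, or the penalty weight $K$ introduced below.

After scaling $g$ and $l$ by a rational factor, assume $0<g<1$. Choose an integer $\rho\ge3$ so large that $\lambda=(2\rho+10)/T$ satisfies $5/\lambda\le\eta/2$. We use the clock $\tau=\lambda(\theta-T/2)$, and a prime denotes $d/d\tau$. The times $\tau=-\rho$ and $\tau=\rho$ correspond to

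$$\theta_-=5/\lambda\le\eta/2,\qquad\theta_+=T-5/\lambda\ge T-\eta/2.$$

Let $\theta_*>0$ correspond to $\tau=3/4$. Write $\zeta=(y,z,\gamma)$ and $\tilde g(\zeta)=e^{-\gamma\theta_*}g(\zeta)$. This function is Lipschitz and efficiently computable, with values in $(0,1)$. Put

$$H=\{(\zeta,\beta):\zeta\in[0,1]^{r+2},\ \beta\le\tilde g(\zeta)\}.$$

### A. A Discrete Verifier

**Lemma 1.** There are a vector variable $\xi$ with a scalar coordinate $w$, a rational vector $\xi_*$, a polynomial map $G(\xi)\in\mathbb R^{r+3}$ with rational coefficients, and finitely many rational linear forms $\varphi_{c,i}(\xi,\xi^+)$ with the following properties. Write

$$\Phi=\min_c\max_i\varphi_{c,i},\qquad\Sigma_N=\sum_{j=1}^NG(\xi_{j-1})(w_{j-1}-w_j).$$

(a) For every $\zeta$ there is a sequence with $\xi_0=\xi_*$, $\Phi(\xi_{j-1},\xi_j)\ge0$, $|\xi_j|\le C(j+1)^{-65}$ and $\Sigma_N\to(\zeta,\tilde g(\zeta))$.

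(b) Fix $C_0$, let $N$ be sufficiently large, and put $\epsilon=N^{-65}$. Suppose that

$$|\xi_0-\xi_*|\le C_0\epsilon,\qquad\Phi(\xi_{j-1},\xi_j)\ge-C_0\epsilon j^{63}\quad(1\le j\le N),\qquad|\xi_N|\le C_0/N.$$

Then $\operatorname{dist}(\Sigma_N,H)\le C\epsilon$, where $C$ may depend on $C_0$.

*Proof.* **The machine.** Let $\Lambda$ be an integer Lipschitz constant of $\tilde g$ in the maximum norm. A nondeterministic one-tape machine starts on a blank tape and works in stages. In stage $k$ it does the following.

1. It guesses the $k$th vector of base-$2^{66}$ digits of a point in $[0,1]^{r+3}$, and stores the resulting truncation $(\zeta^k,\beta^k)$.
2. It runs the machine for $\tilde g(\zeta^k)$ with accuracy $2^{-66k}$, obtaining an output $o$.
3. It stops unless $\beta^k\le o+(1+\Lambda)2^{-66k}$. Otherwise it takes one *emitting* step, with the new digit vector held in its control state.

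The digits of $(\zeta,\tilde g(\zeta))$ pass every stage on suitable branches. Conversely, after any $k$ emissions,

$$\operatorname{dist}((\zeta^k,\beta^k),H)\le C2^{-66k}.\tag{6}$$

By enlarging the alphabet, we arrange that the head stays in cells $0,\dots,k$ during stage $k$. We may assume that it moves at every step. Let $k_j$ count the emissions in the first $j$ steps. The first $k$ stages take $2^{o(k)}$ steps, so for each fixed $p$ every legal computation satisfies

$$j^p\le C_p2^{k_j}.\tag{7}$$

**The encoding.** Identify symbols with vectors of bits, the blank being zero. Number the pairs (control state, scanned symbol) by integers $\sigma$. Let $A(\sigma)$ be $2^{-65}$ times the digit vector held in the control state, or zero if there is none. Encode each side of the tape by $\sum_{i\ge1}4^{-i}\alpha_i$, where $\alpha_i$ is the symbol at distance $i$ from the head. After $k$ emissions, encode the configuration by

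$$\xi=(w,S,A,L,R)=2^{-k}\big(1,\ \sigma,\ A(\sigma),\ \text{left side},\ \text{right side}\big).$$

A *rule* consists of a machine transition and a guess $\alpha^+$ of the next scanned symbol. Suppose it passes from $\sigma$ to $\sigma^+$, writes $\alpha$, and moves right. Let $m=\frac12$ if it emits and $m=1$ otherwise. Its conditions, read coordinatewise, are

$$\begin{gathered}S=\sigma w,\qquad w^+=mw,\qquad S^+=\sigma^+w^+,\qquad A^+=A(\sigma^+)w^+,\\ L^+=m(L+\alpha w)/4,\qquad R^+=m(4R-\alpha^+w),\qquad0\le R^+\le w^+/3.\end{gathered}\tag{8}$$

For left moves, exchange $L$ and $R$. Write these conditions as nonnegativity of linear forms. Let $\Phi$ be the maximum over rules of the minimum of their forms. The distributive law puts $\Phi$ in the stated form.

Set $G(\xi)=w^{64}A$. In a legal computation, the $k$th emission contributes $2^{-66k}$ times its digit vector to $\Sigma_N$, and other steps contribute zero. Together with (7), this proves (a).

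**Proof of (b).** For each $j$, choose a rule whose conditions hold up to $C_0\epsilon j^{63}$. Suppose the first $j$ chosen rules form a legal computation, with exact encodings $\hat\xi_0,\dots,\hat\xi_j$. By (8), the errors in $w,S,A$ are $O(\epsilon(j+1)^{64})$.

At each step, the error in $R$ is multiplied by at most $4$ for a right move and at most $\frac14$ for a left move. It then gains $O(\epsilon(j+1)^{64})$. The head has stayed in cells $0,\dots,k_j+1$, so every product of consecutive multipliers is at most $4^{k_j+1}$. The same reasoning applies to $L$. By (7),

$$|\xi_j-\hat\xi_j|\le C\epsilon(j+1)^{65}4^{k_j}\le C\epsilon8^{k_j}.\tag{9}$$

Suppose also that $j<N$ and $2^{k_j}\le N$. For large $N$, the bound $C\epsilon8^{k_j}$ is less than $\hat w_j/2$. The equation $S=\sigma w$ then forces the next rule to start from the correct $\sigma$.

For a right move, (8) places each coordinate of $4\hat R_j-\alpha^+\hat w_j$ within $C\epsilon8^{k_j}$ of $[0,\hat w_j/3]$. A wrong bit in $\alpha^+$ would place it at distance at least $2\hat w_j/3$. Left moves are symmetric. So the next rule is legal.

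By induction, the computation is legal up to $j_*$, the first index with $2^{k_j}>N$, or $j_*=N$ if there is none. Put $k_*=k_{j_*}$. In both cases,

$$\frac1{2N}\le2^{-k_*}\le\frac CN.$$

In the second case, the upper bound follows from (9) and $|\xi_N|\le C_0/N$.

Each summand of $\Sigma_N$ is a homogeneous polynomial of degree 66 in $(\xi_{j-1},\xi_j)$. For $j\le j_*$, both the exact and the approximate arguments are $O(2^{-k_j})$. By (7) and (9), the summand differs from its exact value by at most

$$C2^{-65k_j}\epsilon8^{k_j}\le C\epsilon j^{-2}.$$

Hence (6) gives $\operatorname{dist}(\Sigma_{j_*},H)\le C\epsilon$.

Every rule, legal or not, gives $|w_j|\le|w_{j-1}|+C_0N^{-2}$ and $|A_j|\le C(|w_j|+N^{-2})$. Thus $w_j$ and $A_j$ are $O(1/N)$ for $j_*\le j\le N$. The remaining summands total at most $CN\cdot N^{-66}=C\epsilon$. ∎

### B. The Polynomial System

**Signal variables.** These are a complex double integrator $(\omega,\omega')$, a complex integrator $\kappa$, and finitely many *gates*. Gate $c$ consists of a real vector integrator $\mu_c$ and a scalar integrator $\nu_c$. Each integrator has its own input. Each gate is assigned a polynomial $\psi_c$ below. The *residuals* are

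$$\tau^2\omega'-(4\tau+\mathrm i)\omega,\qquad\omega-1-(\tau+1)\kappa,\qquad|\mu_c|^2-\nu_c^2-\psi_c^3,\qquad\nu_c\mu_c.\tag{10}$$

The first two vanish, with a Lipschitz $\kappa$, for

$$\omega_*(\tau)=\tau^4e^{\mathrm i\phi},\qquad\phi=-1/\tau-1,\qquad\omega_*(0)=0.$$

This function has a locally Lipschitz derivative. There are four kinds of gates.

- Gate 0 has $\psi_0=-\tau(\tau+1)$.
- Gate 3 has $\psi_3=0$.
- A *one-time* gate has $\psi_c=(\tau-t_c)(\bar t_c-\tau)$ for a rational interval $(t_c,\bar t_c)$. These intervals are disjoint.
- A *cyclic* gate has $\psi_c=|\mu_0|^2(\operatorname{Re}(\bar o_c\omega)-\beta_0\tau^4)$. The $o_c\ne1$ are distinct rational points of the unit circle. The rational number $\beta_0<1$ is so close to 1 that the arcs $\{o:\operatorname{Re}(\bar o_co)\ge\beta_0\}$ are disjoint and miss 1.

Let $h_0=(\psi_0)_+^3$. Let $\psi_c^*(\tau)$ be $\psi_c$ evaluated at $\omega=\omega_*$ and $|\mu_0|^2=h_0$. Put $h_c=(\psi_c^*)_+^3$. A *window* of gate $c$ is a maximal interval on which $h_c>0$.

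Let $\tau_j=-1/(1+2\pi j)$, and call $[\tau_{j-1},\tau_j]$ *round* $j$. Each cyclic gate has one window per round, in the counterclockwise order of the $o_c$ starting from 1. On $(-1,0)$ we have $\psi_c^*=h_0\tau^4(\operatorname{Re}(\bar o_ce^{\mathrm i\phi})-\beta_0)$. Therefore

$$\begin{aligned}h_c^3&\le Cj^{-63}&&\text{throughout round }j,\\ h_c^3&\ge j^{-63}/C&&\text{on a subinterval of length at least }j^{-2}/C.\end{aligned}\tag{11}$$

**Registers.** Let gates 1 and 2 be cyclic. With $Y=(Y_y,Y_z,Y_a,Y_b)\in\mathbb R^{r+3}$, set

$$\begin{gathered}(\xi^+)'=|\mu_1|^6u_1,\qquad\xi'=|\mu_2|^6u_2,\qquad Y'=-G(\xi)(w^+)'+|\mu_3|^6u_Y,\\ a'=|\mu_3|^6u_a,\qquad b'=-ab/\lambda+|\mu_3|^6u_b.\end{gathered}\tag{12}$$

**Tests.** A test is a condition $\max_i\varphi_{c,i}\ge0$, where the $\varphi_{c,i}$ are polynomials in the state. It has its own gate $c$, whose vector $\mu_c$ has one coordinate for each $i$. For the other gates, $\mu_c$ is scalar. An equation stands for two tests per coordinate. The schedule is as follows.

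- One-time gates in $(-2,-1)$ test $\xi=\xi_*$, $\xi^+=\xi_*$ and $Y=0$.
- The cyclic gates occur in this order: gate 1, the tests making up $\Phi(\xi,\xi^+)\ge0$, gate 2, and the tests $\xi=\xi^+$.
- One-time gates in $(0,\frac12)$ test $\xi=0$, $\xi^+=0$, $Y_y=y$, $Y_z\le z$ and $Y_a=a$.
- A one-time gate with window $(\frac12,1)$ tests $Y_b\ge b(1+a(\theta-\theta_*))$.

Put $E=\sum_{c,i}\mu_{c,i}^6\varphi_{c,i}$, summed over all tests.

**Penalty and target.** Let $\mathcal R$ be the sum of the squared norms of the residuals (10). Add a state $P$ with

$$P'=\mathcal R+(\tau+\rho+1)v,\qquad v\in[0,\bar v].$$

Define

$$\Psi=(\tau^2-\rho^2)^2\Big[\big((\rho+1)^2-\tau^2\big)E-\tau P\Big],\qquad l=b+K\Psi.\tag{13}$$

Together with $\dot y=0$, $\dot z=u_0$ and $\dot\theta=1$, this is a polynomial control-affine system.

The box $O$ is given by $|\theta|,|t+T|<\frac12\min\{1,1/\lambda\}$, by $P\in(P_0,P_0+1)$, and by placing every other real coordinate of $\chi$ in $(2,3)$. Trajectories start within $\frac12$ of $\tau=-\rho-5$ and end in $(\rho+4,\rho+6)$. The system is triangular, and the equation for $b$ is linear in $b$. So trajectories and their velocities are uniformly bounded once the input box is fixed.

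The rational constants are chosen in this order: the bounds on the signal and register inputs, then $P_0$, then $\bar v$, and finally $K>0$.

### C. A Control that Attains the Value

Fix an initial point and $\gamma$. Write $g_\gamma=g(y,z,\gamma)$ at the initial $(y,z)$. Use $u_0=0$ throughout, and $v=0$ unless stated otherwise.

**Preparation.** Until $\tau=-\rho-4$, hold the gates at their nonzero initial values. The registers are then fully actuated. Steer $\xi$ and $\xi^+$ to $\xi_*$, $Y$ to 0, and $a$ to $\gamma$. Decrease $e^{\gamma\theta}b$ linearly from its initial value, which exceeds 1, to $g_\gamma$. Afterwards set the register inputs to zero, except as specified below. Then $e^{\gamma\theta}b$ stays equal to $g_\gamma$.

By $\tau=-\rho-3$, steer the signal variables onto the trajectory

$$\omega=\omega_*,\qquad\kappa=\frac{\omega_*-1}{\tau+1},\qquad\mu_c=(\psi_c^*)_+^{3/2}\mathbf e_i,\qquad\nu_c=(-\psi_c^*)_+^{3/2},$$

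and follow it thereafter. The basis vector $\mathbf e_i$ may be chosen anew in each window. This trajectory has $\mathcal R=0$ and uniformly bounded inputs.

**Computation.** Take the sequence of Lemma 1(a) for $\zeta=(y,z,\gamma)$. In round $j$, move $\xi^+$ from $\xi_{j-1}$ to $\xi_j$ during the window of gate 1. Then do the same with $\xi$ during the window of gate 2. By (11), $\int h_c^3\ge j^{-65}/C$ over each window, so bounded inputs suffice.

By (12), $Y(\tau_j)=\Sigma_j$. Hence $\xi=\xi^+=0$ and $Y=(\zeta,\tilde g(\zeta))$ at $\tau=0$. Every test holds throughout its windows. For the last test, this follows from $e^{-s}(1+s)\le1$. In each test window, choose $\mathbf e_i$ so that $\varphi_{c,i}\ge0$. Then $E\ge0$ for $\tau\ge-\rho-3$, and in that range $E=0$ outside $[-2,1]$.

**The penalty.** Fix input bounds that allow all these controls. Choose $P_0>0$ so large that $\Psi\ge0$ along them for $\tau\le-\rho-3$. Choose $\bar v$ so that $P$ can be decreased to zero during $[-\rho-3,-\rho-2]$, and do so. It then stays zero.

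Thus $\Psi\ge0$ and $e^{\gamma\theta}l\ge g_\gamma$ at all times, for every $K>0$. The elapsed time in (1) is the increment of $\theta$, so $B_\gamma\ge e^{-\gamma\theta}g_\gamma$ at the initial point. At that point we also have $l\ge b>2>e^{-\gamma\theta}g_\gamma$.

### D. No Control Does Better

Let $\mathcal I=[-\rho-1,\rho+1]$. From now on, $z$ in an argument of $g$ denotes its initial value.

**Lemma 2.** Suppose a trajectory satisfies $\Psi\ge-\epsilon$ on $\mathcal I$, where $\epsilon>0$. Then there is $\hat a\in[0,1]$ such that

$$b\le e^{-\hat a\theta}g(y,z,\hat a)+C\epsilon\qquad\text{on }\mathcal I.$$

*Proof.* Since $b$ is bounded, only small $\epsilon$ needs attention. After increasing $\epsilon$ by a bounded factor, assume that $\epsilon=N^{-65}$ for a large integer $N$. Put $\delta=\epsilon^{1/3}$.

**Residuals.** At the endpoints of $\mathcal I$, (13) gives $P(-\rho-1)\ge-\epsilon$ and $P(\rho+1)\le\epsilon$. On $\mathcal I$ we have $P'\ge\mathcal R\ge0$. Therefore

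$$|P|\le\epsilon\ \text{on }\mathcal I,\qquad\int_{\mathcal I}\mathcal R\le2\epsilon,\qquad E\ge-C\epsilon\ \text{on }[-2,1].$$

Each residual is uniformly Lipschitz in $\tau$. The integral bound therefore makes it $O(\delta)$ everywhere on $\mathcal I$.

**Gates.** The second residual gives $\omega(-1)=1+O(\delta)$. The first gives $|(\omega/\omega_*)'|\le C\delta|\tau|^{-6}$. Hence $|\omega-\omega_*|\le C\delta/|\tau|$ on $[-1,0)$.

The last residual gives $\min\{|\mu_c|^2,\nu_c^2\}\le C\delta$. The third then gives $|\mu_c|^2=(\psi_c)_+^3+O(\delta)$. Apply this first to gate 0. Since $h_0\le|\tau|^3$ and $h_0$ vanishes outside $(-1,0)$, we obtain $\psi_c=\psi_c^*+O(\delta)$ for every gate. Thus, on $\mathcal I$,

$$|\mu_c|^2=h_c+O(\delta),\qquad|\mu_c|^6\le C(h_c^3+\epsilon).\tag{14}$$

In particular, a gate has strength $|\mu_c|^6=O(\epsilon)$ outside its windows.

**Tests.** During a window of test $c$, the other tests contribute $O(\epsilon)$ to $E$. When $h_c$ exceeds a large multiple of $\delta$, (14) gives $\sum_i\mu_{c,i}^6\ge h_c^3/C$. At such a time,

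$$\max_i\varphi_{c,i}\ge-C\epsilon/h_c^3.$$

Each one-time test therefore holds up to $C\epsilon$ at the midpoint of its window. Since $\delta=o(N^{-21})$, (11) shows that each test in round $j\le N$ holds up to $C\epsilon j^{63}$ at some time in its window.

**Rounds.** Define $\xi_j=\xi^+(\tau_j)$. By the initial tests and (14), at $\tau_0=-1$ the registers $\xi$ and $\xi^+$ are within $C\epsilon$ of $\xi_*$, and $Y=O(\epsilon)$.

Consider round $j\le N$. The preceding equality tests give $\xi=\xi_{j-1}+O(\epsilon j^{63})$ until gate 2 opens. After gate 1 closes, $\xi^+=\xi_j+O(\epsilon)$. The tests between these two windows therefore give

$$\Phi(\xi_{j-1},\xi_j)\ge-C\epsilon j^{63}.$$

Throughout the round we also have

$$|G(\xi)-G(\xi_{j-1})|\,|(w^+)'|\le C\epsilon.$$

Indeed, in the window of gate 1 the two factors are $O(\epsilon j^{63})$ and $O(j^{-63})$. Elsewhere they are $O(1)$ and $O(\epsilon)$. The rounds have total length at most 1, so integrating (12) gives

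$$Y(\tau_N)=\Sigma_N+O(\epsilon).$$

**The remaining time.** On $[\tau_N,1]$, the registers $\xi$ and $\xi^+$ have speed $O(N^{-63})$. The final tests then force both to be $O(N^{-63})$ on this whole interval. Consequently $Y'=O(\epsilon)$ there, and all hypotheses of Lemma 1(b) hold.

Thus, on $[0,1]$, $Y$ stays within $C\epsilon$ of a fixed point $(\hat y,\hat z,\hat a,\hat\beta)\in H$. The state $z$ can only decrease, and $a'=O(\epsilon)$ on $\mathcal I$. So the final tests give

$$|\hat y-y|\le C\epsilon,\qquad\hat z\le z+C\epsilon,\qquad|a-\hat a|\le C\epsilon\ \text{on }\mathcal I,$$

where $z$ is the initial value. At $\theta=\theta_*$, the last test gives

$$b\le\hat\beta+C\epsilon\le e^{-\hat a\theta_*}g(y,z,\hat a)+C\epsilon.$$

Here we used that $g$ is Lipschitz and nondecreasing in $z$. Finally, $db/d\theta=-\hat ab+O(\epsilon)$ on $\mathcal I$. Integrating from $\theta_*$ in both directions proves the lemma. ∎

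*Proof of Theorem 1.* Take any control, and let $M$ be the minimum of $e^{\gamma\theta}l$ along its trajectory. By Part C, it remains to show $M\le g_\gamma$.

Put $\epsilon=-\min_{\mathcal I}\Psi$. Since $P$ is nondecreasing on $\mathcal I$, the values of $\Psi$ at the two endpoints have nonpositive sum. Hence $\epsilon\ge0$.

Suppose first that $\epsilon>0$. Take $\hat a$ from Lemma 2 and put $\Delta=|\gamma-\hat a|\le1$. On $\mathcal I$,

$$e^{\gamma\theta}b\le e^{(\gamma-\hat a)\theta}g(y,z,\hat a)+C\epsilon.\tag{15}$$

At $\theta_\pm$ we have $\Psi=0$, and so $l=b$. Evaluate (15) at $\theta_-$ if $\hat a\le\gamma$, and at $\theta_+$ otherwise. In both cases (3) gives

$$M\le g_\gamma e^{-\eta\Delta/2}+C\epsilon\le g_\gamma-\Delta/C+C\epsilon.\tag{16}$$

At a time where $\Psi=-\epsilon$, (15) and $\theta>0$ give

$$M\le g_\gamma+C\Delta+C\epsilon-K\epsilon.\tag{17}$$

If $M>g_\gamma$, then (16) gives $\Delta\le C\epsilon$. Then (17) gives $K<C_*$ for a constant $C_*$ independent of $K$. Choosing $K\ge C_*$ rules this out.

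If $\epsilon=0$, Lemma 2 and (16) apply with every positive tolerance, and again $M\le g_\gamma$. This proves (4). ∎
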